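\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\FBP}{\mathcal F_{\mathrm{BP}}}

\begin{document}

\title[Uniform Directional Fineness of Bishop--Phelps Cones]
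{Uniform Directional Fineness of Bishop--Phelps Cones:\\
Superreflexivity, Optimal Rates, and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
García-Castaño and Melguizo-Padial proved that every direction of a
normed space is interior to arbitrarily narrow Bishop--Phelps cones
exactly when the norm has property~$(G)$. We prove a uniform and
quantitative counterpart of their theorem. Let $\omega_X(\eps)$ be the
supremum of the radii $t$ such that, for every unit vector $u$ of a Banach
space $X$, some Bishop--Phelps cone lies between $B(u,t)$ and
$\cone B(u,\eps)$. We show that $X$ has an equivalent norm with
$\omega_X>0$ if and only if it is superreflexive. The optimal power type
of $\omega_X$ under renorming is $q(X)/p(X)$, the ratio of the optimal
power types of convexity and smoothness.

A linear rate characterizes Hilbert spaces up to isomorphism. A rate
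better than quadratic forces the given norm to be uniformly convex, and
the quadratic rate does not. As an application, we bound the number of
Bishop--Phelps cones needed to approximate a cone by a covering number of
its set of directions, and we show that such a bound requires
superreflexivity.
\end{abstract}

\maketitle

\section{Introduction}

A Bishop--Phelps cone $\{x:f(x)\geq\alpha\|x\|\}$ is described by one
linear functional and the norm. This simple form accounts for the use of
these cones in Banach space geometry, nonlinear separation and vector
optimization; see \cite{Phelps,Kasimbeyli,GGMT}. It also limits the shapes
they can take. Which sets can be separated or approximated by
Bishop--Phelps cones is therefore a question about the norm.

García-Castaño and Melguizo-Padial \cite{GM1} call a family of closed
cones \emph{directionally fine} if, for each unit vector $u$ and each
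$\eps\in(0,1)$, it has a member $C$ with
$u\in\intt C\subset C\subset\cone B(u,\eps)$. They prove that the
Bishop--Phelps family is directionally fine if and only if all unit
vectors are denting points of the unit ball \cite[Theorem~4.1]{GM1}. This
is property~$(G)$ of Fan and Glicksberg \cite{FG}. Under this hypothesis
they approximate and separate locally compact cones by finite unions of
Bishop--Phelps cones \cite[Corollary~4.4]{GM1}. The framework was extended
to radiant and co-radiant sets in \cite{GM2}.

These results do not say how large a neighborhood of $u$ the cone $C$
contains. For this reason the compactness argument gives no bound on the
number of cones, a limitation pointed out in \cite{GM2}. Uniform versions
of directional fineness and the role of renormings are among the topics
left open in \cite[Section~6]{GM1}. We address both for the
Bishop--Phelps family. Our object is the \emph{modulus of directional
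fineness} $\omega_X(\eps)$, the supremum of those $t$ for which every unit
vector $u$ admits a Bishop--Phelps cone $C$ with
\[
B(u,t)\subset C\subset\cone B(u,\eps).
\]

Let $p(X)$ and $q(X)$ be the optimal power types of smoothness and
convexity among the equivalent norms of a Banach space $X$. Our main
estimate, Theorem~\ref{thm:upper}, is that every Banach space satisfies
\[
\omega_X(\eps)\leq10^4\,(10^5\eps)^{q(X)/p(X)},
\qquad 0<\eps<10^{-5}.
\]
The right-hand side is $0$ when $X$ is not superreflexive. It depends only
on the isomorphism class of $X$, so the estimate holds for all equivalent
norms at once. In Theorem~\ref{thm:main} we conclude that a norm with
$\omega_X>0$ exists precisely on superreflexive spaces, and that
\[
\inf\{a:\ \omega_X(\eps)\geq c\,\eps^a
\text{ for some equivalent norm and some }c>0\}=\frac{q(X)}{p(X)}.
\]
In comparison, property~$(G)$ can be obtained by renorming in every
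separable Banach space. For infinite-dimensional $L^r(\mu)$,
$1<r<\infty$, the modulus has order $\eps^{\max\{r/2,\,2/r\}}$, and no
equivalent norm does better.

Two particular rates have a geometric meaning. If
$\limsup_{\eps\downarrow0}\omega_X(\eps)/\eps$ is positive, then $X$ is
isomorphic to a Hilbert space. In dimension at least three this upper
limit equals $1$ only for Hilbert norms. If the norm is not uniformly
convex, then $\omega_X(\eps)=O(\eps^2)$, and we construct a norm on
$\ell^2$ which is not uniformly convex and has
$\omega_X(\eps)\geq\eps^2/500$.

This example shows where the difficulty lies. Positivity of $\omega_X$
gives no lower bound on the depth $1-\alpha$ of the selected cones, and so
none on the modulus of convexity. It only allows second differences of the
norm to be compared at one and the same point: a long transversal step
produces a larger second difference than any sufficiently short step. We
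average the norm along a martingale with short steps which moves away from
its starting point quickly. The comparison forces this average to be
quantitatively convex in every direction of a hyperplane, to an extent
that is limited by $q(X)$.

The martingale tools go back to Enflo \cite{Enflo} and Pisier
\cite{Pisier}. To show that the exponent $q(X)/p(X)$ can be approached in
every superreflexive space, we use the simultaneous renorming theorem of
Fang, Hu, Bao and Liu \cite{FHBL}; nothing else depends on that theorem.
The closest earlier notion known to us is that of a convex function on
$\R^n$ with round sections, due to Kovalev and Maldonado \cite{KM}, which
is an analogue of the linear rate.

Section~2 defines the modulus and proves the comparison inequality.
Section~3 contains the main estimate and the renorming theorem. The linear
and quadratic rates are treated in Section~4. In Section~5 we return to
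finite approximation and separation and estimate the number of cones.

\section{The Modulus of Directional Fineness}

Here we fix notation, recall the renorming results that we need, and
relate Bishop--Phelps cones to second differences of the norm.

The letter $X$ stands for a real Banach space of dimension at least two,
with closed unit ball $B_X$ and unit sphere $S_X$. We put
$B(x,t):=x+tB_X$ and $\cone A:=\{sa:s\geq0,\ a\in A\}$. For $u\in S_X$ and
$0<\eps<1$, let $G(u,\eps):=\cone B(u,\eps)$. The family $\FBP$ consists
of the cones
\[
C(f,\alpha):=\{x\in X:f(x)\geq\alpha\|x\|\},
\qquad f\in S_{X^*},\quad 0<\alpha<1.
\]
We write $N(x):=\|x\|$ and, for a real function $\psi$,
\[
\Delta_h\psi(x):=\tfrac12\bigl(\psi(x+h)+\psi(x-h)\bigr)-\psi(x).
\]
The supremum of an empty set of radii is $0$.

\begin{definition}\label{def:modulus}
Let $0<\eps<1$. The \emph{modulus of directional fineness}
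$\omega_X(\eps)$ is the supremum of all $t>0$ such that, for every
$u\in S_X$, there is $C\in\FBP$ with
\[
B(u,t)\subset C\subset G(u,\eps).
\]
The family $\FBP$ is \emph{uniformly directionally fine} if
$\omega_X(\eps)>0$ for all $\eps\in(0,1)$. The \emph{two-point modulus}
$\sigma_X(\eps)$ is the supremum of all $t>0$ such that, for every
$u\in S_X$ and $k\in tB_X$, there is $C\in\FBP$ with
\[
\{u+k,u-k\}\subset C\subset G(u,\eps).
\]
\end{definition}

Directional fineness in the sense of \cite{GM1} is the first condition
with $t$ allowed to depend on $u$. All our upper estimates will be proved
for $\sigma_X$, and all our lower estimates for $\omega_X$.

\begin{remark}\label{rem:basic}
Both moduli are nondecreasing, and
$\omega_X(\eps)\leq\sigma_X(\eps)\leq\eps$. For the last inequality, fix
$u\in S_X$ and use the connectedness of $S_{X^*}$ to find $g\in S_{X^*}$
with $g(u)=\eps$. Then $g\geq0$ on $G(u,\eps)$, so
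$B(u,t)\subset G(u,\eps)$ implies $t\leq\eps$. In a Hilbert space,
$G(u,\eps)=C(\langle u,\cdot\rangle,\sqrt{1-\eps^2})$, and hence
$\omega_X(\eps)=\eps$.
\end{remark}

The moduli of convexity and smoothness of a nonzero Banach space $Z$ are
\begin{align*}
\delta_Z(\eps)&:=\inf\{1-\tfrac12\|x+y\|:x,y\in B_Z,\ \|x-y\|\geq\eps\},\\
\rho_Z(t)&:=\sup\{\Delta_kN(x):x\in S_Z,\ \|k\|\leq t\}.
\end{align*}
The norm is \emph{$p$-smooth}, $1\leq p\leq2$, if $\rho_Z(t)\leq Ct^p$ for
some $C$. It is \emph{$q$-convex}, $2\leq q<\infty$, if
$\delta_Z(\eps)\geq c\eps^q$ for some $c>0$. Every norm is $1$-smooth. Let
$p(Z)$ be the supremum of the $p$ for which $Z$ has an equivalent
$p$-smooth norm. Let $q(Z)\in[2,\infty]$ be the infimum of the $q$ for
which it has an equivalent $q$-convex norm. We use the following known
facts, with $1/\infty=0$.

\begin{enumerate}
\item[(F1)] The conditions $p(Z)>1$ and $q(Z)<\infty$ are each equivalent
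to superreflexivity of $Z$ \cite{Enflo,Pisier}. Moreover,
\[
\frac1{p(Z^*)}+\frac1{q(Z)}=\frac1{p(Z)}+\frac1{q(Z^*)}=1,
\]
and a nonzero closed hyperplane of $Z$ has the same two indices as $Z$;
see \cite{Pisier} and \cite[Section~1.e]{LT}.

\item[(F2)] Let $1<r\leq2$. Suppose that, for some $D$, all $Z$-valued
martingales $(M_i)$, with differences $d_0=M_0$ and $d_i=M_i-M_{i-1}$,
satisfy
\[
\|M_n\|_{L^2}\leq D(n+1)^{1/r}\max_{0\leq i\leq n}\|d_i\|_{L^\infty}
\qquad\text{for all }n.
\]
Then $p(Z)\geq r$ \cite[Lemma~3.1]{Pisier}.

\item[(F3)] If $Z$ has an equivalent $p$-smooth norm and an equivalent
$q$-convex norm, where $1<p\leq2\leq q<\infty$, then it has an equivalent
norm with both properties \cite{FHBL}.
\end{enumerate}

A lower bound for $\omega_X$ follows directly from the classical moduli.

\begin{proposition}\label{prop:lower}
Let $X$ be uniformly convex, $0<\eps<1$ and $0<t\leq1/2$. If
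$4\rho_X(t)\leq\delta_X(\eps)$, then $\omega_X(\eps)\geq t$. In particular,
if the norm is $p$-smooth and $q$-convex, there is $c>0$ such that
$\omega_X(\eps)\geq c\,\eps^{q/p}$ for all $\eps\in(0,1)$.
\end{proposition}

\begin{proof}
Let $u\in S_X$, choose $f\in S_{X^*}$ with $f(u)=1$, and put
$\alpha:=1-\delta_X(\eps)\in(0,1)$. If $v\in C(f,\alpha)\cap S_X$, then
$1-\frac12\|u+v\|\leq\frac12(1-\alpha)<\delta_X(\eps)$, so $\|u-v\|<\eps$.
Thus $C(f,\alpha)\subset G(u,\eps)$. If $\|k\|\leq t$, then
$\|u+k\|\geq1/2$ and
\[
\|u+k\|-f(u+k)\leq\|u+k\|+\|u-k\|-2\leq2\rho_X(t)\leq(1-\alpha)\|u+k\|.
\]
Hence $B(u,t)\subset C(f,\alpha)$. For the last assertion take
$t=c\,\eps^{q/p}$ with $c$ small.
\end{proof}

The upper estimates use Bishop--Phelps cones only through the next
inequality. The parameter $\alpha$ cancels in its proof.

\begin{lemma}\label{lem:comparison}
Let $0<\eps<1$ and $x,h,k\in X$, with $x\neq0$. If
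\begin{equation}\label{eq:hyp}
\|k\|<\sigma_X(\eps)\|x\|
\qquad\text{and}\qquad
\dist(h,\R x)>\frac{\eps}{1-\eps}\bigl(\|x\|+\|h\|\bigr),
\end{equation}
then $\Delta_kN(x)<\Delta_hN(x)$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|x\|=1$. Choose
$C(f,\alpha)\subset G(x,\eps)$ containing $x\pm k$. Suppose that $x+h=sy$
with $s\geq0$ and $\|y-x\|\leq\eps$. Then $s(1-\eps)\leq1+\|h\|$, and
\[
\|h-(s-1)x\|=s\|y-x\|\leq\frac{\eps}{1-\eps}(1+\|h\|),
\]
contrary to \eqref{eq:hyp}. The same applies to $-h$. Thus neither $x+h$
nor $x-h$ belongs to $C(f,\alpha)$, and
\[
\alpha\bigl(\|x+k\|+\|x-k\|\bigr)\leq2f(x)
<\alpha\bigl(\|x+h\|+\|x-h\|\bigr).\qedhere
\]
\end{proof}

To check the second condition in \eqref{eq:hyp}, we shall use that
\begin{equation}\label{eq:transversal}
\dist(h,\R x)\geq\frac{\|h\|}{1+\|x\|}
\qquad\text{if }f\in S_{X^*},\ f(x)=1,\ f(h)=0.
\end{equation}
Indeed, $|s|=|f(h-sx)|\leq\|h-sx\|$ for every $s\in\R$, and so
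$\|h\|\leq(1+\|x\|)\|h-sx\|$.

\section{Superreflexivity and the Optimal Rate of Fineness}

This section contains the main results. We first describe what the indices
$q$ and $p$ imply at one prescribed scale. We then connect the two
descriptions by means of Lemma~\ref{lem:comparison}.

\subsection{Convexity and Smoothness at a Single Scale}

Let $Z$ be a nonzero Banach space. From now on, a martingale is a finite
sequence $M_0=0,M_1,\ldots,M_n$ on a finite probability space, with
filtration $(\mathcal A_i)$, trivial $\mathcal A_0$, and differences
$d_i=M_i-M_{i-1}$.

The techniques of this subsection are classical. Submultiplicative
constants and extremal functions defined by martingales appear in
\cite{Pisier}, and the quadratic growth of moduli of convexity in
\cite{Figiel}. See \cite{GLR} for related results on optimal moduli at a
given scale. We give proofs because we need the exact exponents together
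with absolute constants.

\begin{lemma}\label{lem:Qn}
Let $Q_n$ be the least constant such that
$\sum_{i=1}^n\E\|d_i\|^2\leq Q_n^2\,\E\|M_n\|^2$ for all $Z$-valued
martingales of length $n$. Then $Q_n\geq\frac12n^{1/2-1/q(Z)}$ for every
$n\geq1$.
\end{lemma}

\begin{proof}
Let $T_n$ be the least constant such that
$\E\|M_n\|^2\leq T_n^2\sum_{i=1}^n\E\|d_i\|^2$ for all $Z^*$-valued
martingales of length $n$. The sequence $(T_n)$ is nondecreasing and
$1\leq T_n\leq\sqrt n$. Grouping the differences into $m$ blocks of length
$n$ gives $T_{mn}\leq T_mT_n$.

Suppose that $T_n<n^{1/p(Z^*)-1/2}$ for some $n$. Then $n\geq2$ and
$T_n=n^{1/r-1/2}$ with $p(Z^*)<r\leq2$. By submultiplicativity and
monotonicity, $T_m\leq\sqrt n\,m^{1/r-1/2}$ for all $m$. The inequality
defining $T_m$ extends to arbitrary probability spaces by approximation in
$L^2$. Thus (F2) gives $p(Z^*)\geq r$, a contradiction. By (F1) we
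conclude that $T_n\geq n^{1/2-1/q(Z)}$ for all $n$.

Now let $M$ be a $Z^*$-valued martingale, and let $g$ be a $Z$-valued
$\mathcal A_n$-measurable function with $\E\|g\|^2\leq1$. The martingale
$\E(g\mid\mathcal A_i)-\E g$ has $L^2$-norm at most $2$. If $e_i$ are its
differences, then
\[
\E\langle M_n,g\rangle=\sum_{i=1}^n\E\langle d_i,e_i\rangle
\leq2Q_n\Bigl(\sum_{i=1}^n\E\|d_i\|^2\Bigr)^{1/2}.
\]
Taking the supremum over $g$ yields $T_n\leq2Q_n$.
\end{proof}

We deduce that $q(Z)$ limits the convexity of a Lipschitz function at each
scale separately.

\begin{lemma}\label{lem:convex}
Let $\Psi:Z\to\R$ be convex and $1$-Lipschitz, and let $\eta>0$ and
$0<\theta\leq1$. Assume that $\Delta_h\Psi(x)\geq\theta$ whenever
$\|h\|=\eta$ and $x\pm h\in B_Z$. Then
\[
\theta^{1/q(Z)}\leq410\,\eta.
\]
\end{lemma}

\begin{proof}
We may assume $\Psi(0)=0$, so that $N\leq\Psi+2N\leq3N$. The convex
function $P:=\max\{\Psi+2N-\frac18,0\}$ satisfies $P\leq3N$. It vanishes
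for $\|x\|\leq1/24$ and equals $\Psi+2N-\frac18$ for $\|x\|\geq1/8$. Set
\[
F(x):=\sum_{j\in\mathbb Z}4^jP(2^{-j}x).
\]
Then $0\leq F(x)\leq3\|x\|\sum_{2^j<24\|x\|}2^j\leq144\|x\|^2$. In
particular, $F$ is convex and continuous. We claim that, for $x,y\in Z$
and every subgradient $\xi\in\partial F(x)$,
\begin{equation}\label{eq:F}
\|y\|^2\leq\frac{128\eta^2}{\theta}\bigl(F(x+y)-F(x)-\xi(y)\bigr)
+1024\eta^2\bigl(\|x\|^2+\|x+y\|^2\bigr).
\end{equation}

Both terms on the right are nonnegative, so we may assume $y\neq0$. Put
$R:=\max\{\|x\|,\|x+y\|\}$, choose $j$ with $R\leq2^j<2R$, and let
$s:=2^j\eta/\|y\|$. If $s>1/16$, then $\|y\|<32R\eta$ and \eqref{eq:F}
holds.

Assume $s\leq1/16$. Let $I:=[0,\frac18]$ if $R=\|x\|$, and
$I:=[\frac34,\frac78]$ otherwise. Since $\|y\|\leq2R$, we have
$\frac14\leq\|2^{-j}(x+ty)\|\leq1$ for $t\in I$. On $I$, the convex
function $g(t):=F(x+ty)$ is therefore the sum of
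$4^j\Psi(2^{-j}(x+ty))$ and a convex function. As $\|2^{-j}sy\|=\eta$, the
right derivative $g'$ satisfies
\[
g'(t+s)-g'(t-s)\geq\frac{2\Delta_sg(t)}{s}\geq\frac{2\cdot4^j\theta}{s}
\qquad\text{if }t\pm s\in I.
\]
The interval $I$ contains $\lfloor1/(16s)\rfloor\geq1/(32s)$ consecutive
intervals of length $2s$. Hence $g'$ increases across $I$ by at least
$4^j\theta/(16s^2)=\theta\|y\|^2/(16\eta^2)$. Also $g'\geq\xi(y)$ on
$[0,1]$. Consequently,
\[
g(1)-g(0)-\xi(y)\geq\int_{7/8}^1\bigl(g'(t)-\xi(y)\bigr)\,dt
\geq\frac{\theta\|y\|^2}{128\eta^2},
\]
which proves \eqref{eq:F}.

Take a martingale of length $n:=\lceil1/\theta\rceil\leq2/\theta$. Apply
\eqref{eq:F} with $x=M_{i-1}$, $y=d_i$ and a subgradient depending only on
$M_{i-1}$. When we take expectations and sum over $i$, the linear terms
vanish and the values of $F$ telescope. Since
$\E\|M_i\|^2\leq\E\|M_n\|^2$, we obtain
\[
\sum_{i=1}^n\E\|d_i\|^2\leq(128\cdot144+2048)\,n\eta^2\,\E\|M_n\|^2
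\leq144^2n\eta^2\,\E\|M_n\|^2.
\]
Lemma~\ref{lem:Qn} gives $n^{-1/q(Z)}\leq288\eta$, and so
$\theta^{1/q(Z)}\leq288\sqrt2\,\eta\leq410\eta$.
\end{proof}

By duality, the index $p(Z)$ provides bounded martingales with short steps
that travel a fixed distance in few steps.

\begin{lemma}\label{lem:escape}
Let $0<t\leq1$ and $\theta:=(10^{-4}t)^{p(Z)}$. There are a $Z$-valued
martingale $(M_i)_{i\leq n}$ and a stopping time $\tau\leq n$ such that
\[
\|d_i\|\leq t,\qquad \|M_i\|\leq8\ \text{ on }\{i<\tau\},\qquad
\E\|M_\tau\|>4+\theta\,\E\tau.
\]
\end{lemma}

\begin{proof}
Call a pair $(M,\tau)$ \emph{admissible} if $M$ is a martingale with
$\|d_i\|\leq t$ for all $i$ and $\tau$ is a stopping time not exceeding its
length. Suppose that the lemma fails. Then
\begin{equation}\label{eq:slow}
\E\|M_\tau\|\leq4+\theta\,\E\tau
\end{equation}
for all admissible pairs with $\|M_i\|\leq8$ on $\{i<\tau\}$.

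We first remove the boundedness restriction. Given any admissible pair, put
$\tau_0:=0$ and
\[
\tau_{j+1}:=\min\bigl\{\tau,\ \inf\{i>\tau_j:\|M_i-M_{\tau_j}\|>8\}\bigr\}.
\]
Let $J$ be the number of indices $j\geq0$ with $\tau_j<\tau$, and let
$S:=\sum_j\|M_{\tau_{j+1}}-M_{\tau_j}\|$. On each atom of
$\mathcal A_{\tau_j}$ contained in $\{\tau_j<\tau\}$, inequality
\eqref{eq:slow} applies conditionally to the martingale
$(M_{\tau_j+i}-M_{\tau_j})_i$ and the time $\tau_{j+1}-\tau_j$. Summing
gives $\E S\leq4\E J+\theta\E\tau$. Every block except possibly the last
has displacement greater than $8$, so $S\geq8(J-1)$. It follows that
\[
\E\|M_\tau\|\leq\E S\leq8+2\theta\,\E\tau.
\]

Consequently, the convex function
\[
W(x):=\sup\{\E\|x+M_\tau\|-2\theta\,\E\tau:(M,\tau)\text{ admissible}\}
\]
satisfies $N\leq W\leq N+8$. Let $\|k\|\leq t$. We may form an admissible
pair by making a first step $\pm k$ with equal probabilities and
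continuing with an arbitrary admissible pair on each branch. This shows
that $\Delta_kW(x)\leq2\theta$ for every $x$.

The conjugate $W^*(\xi):=\sup_x(\xi(x)-W(x))$ is finite on $B_{Z^*}$. If
$\xi\pm\zeta\in B_{Z^*}$, testing $W^*(\xi\pm\zeta)$ at $x\pm k$ gives
\[
\tfrac12\bigl(W^*(\xi+\zeta)+W^*(\xi-\zeta)\bigr)
\geq\xi(x)-W(x)+\zeta(k)-2\theta.
\]
Hence $\Delta_\zeta W^*(\xi)\geq t\|\zeta\|-2\theta$. The function
\[
\Psi(\xi):=\tfrac18\sup_{\|x\|\leq16}\bigl(\tfrac12\xi(x)-W(x)\bigr)
\]
is convex and $1$-Lipschitz on $Z^*$. For $\|\xi\|\leq1$ it equals
$\frac18W^*(\xi/2)$, because $\frac12\xi(x)-W(x)<-8\leq-W(0)$ when
$\|x\|>16$. Thus $\Delta_\zeta\Psi(\xi)\geq\theta$ whenever
$\|\zeta\|=20\theta/t$ and $\xi\pm\zeta\in B_{Z^*}$.
Lemma~\ref{lem:convex}, applied in $Z^*$, and (F1) give
$\theta^{1-1/p(Z)}\leq8200\,\theta/t$. That is,
$t\leq8200\,\theta^{1/p(Z)}=0.82\,t$, a contradiction.
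\end{proof}

\subsection{The Upper Estimate and Its Sharpness}

We now average the norm along the martingale of Lemma~\ref{lem:escape}.
The numerical constants have not been optimized.

\begin{theorem}\label{thm:upper}
Let $0<\eps<10^{-5}$. If $X$ is not superreflexive, then
$\omega_X(\eps)=\sigma_X(\eps)=0$. If $X$ is superreflexive, then
\[
\omega_X(\eps)\leq\sigma_X(\eps)\leq10^4\,(10^5\eps)^{q(X)/p(X)}.
\]
\end{theorem}

\begin{proof}
Write $p:=p(X)$ and $q:=q(X)$. Assume that $\sigma_X(\eps)>0$, and fix
$0<t<\sigma_X(\eps)$. Choose $u\in S_X$ and $f\in S_{X^*}$ with $f(u)=1$,
and put $Y:=\ker f$. By (F1), $p(Y)=p$ and $q(Y)=q$. Let
$\theta:=(10^{-4}t)^p$, and let $(M,\tau)$ be given by
Lemma~\ref{lem:escape} in $Y$. Since $\E\|M_\tau\|>4$, we have $\E\tau>0$.
Define
\[
\Psi(x):=\frac1{\E\tau}\,\E\sum_{0\leq i<\tau}\|u+x+M_i\|,\qquad x\in Y.
\]
This function is convex and $1$-Lipschitz.

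Fix $x\in B_Y$ and $h\in Y$ with $\|h\|=125\eps$, and write
$z_i:=u+x+M_i$. On $\{i<\tau\}$ we have $f(z_i)=1$ and
$1\leq\|z_i\|\leq10$. By \eqref{eq:transversal},
\[
\dist(h,\R z_i)\geq\frac{125\eps}{11}>\frac{11\eps}{1-\eps}
\geq\frac{\eps}{1-\eps}\bigl(\|z_i\|+\|h\|\bigr).
\]
Moreover, $\|d_{i+1}\|\leq t<\sigma_X(\eps)\|z_i\|$. Thus
Lemma~\ref{lem:comparison} applies at $z_i$ with $k=d_{i+1}$. Choose an
$\mathcal A_i$-measurable $g_i\in S_{X^*}$ with $g_i(z_i)=\|z_i\|$. Since
$\|z_i-d_{i+1}\|\geq\|z_i\|-g_i(d_{i+1})$, we obtain
\[
\|z_{i+1}\|-\|z_i\|-g_i(d_{i+1})
\leq2\Delta_{d_{i+1}}N(z_i)\leq2\Delta_hN(z_i)
\qquad\text{on }\{i<\tau\}.
\]
Sum over $i<\tau$ and take expectations. The terms $g_i(d_{i+1})$
disappear because $\{i<\tau\}\in\mathcal A_i$. As $\|u+x\|\leq2$,
\[
2\,\E\tau\cdot\Delta_h\Psi(x)\geq\E\|u+x+M_\tau\|-\|u+x\|
\geq\E\|M_\tau\|-4>\theta\,\E\tau.
\]

Hence $\Delta_h\Psi(x)\geq\theta/2$. Lemma~\ref{lem:convex} gives
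$(\theta/2)^{1/q}\leq410\cdot125\,\eps$, and therefore
$\theta^{1/q}\leq10^5\eps<1$. This excludes $q=\infty$, so $X$ is
superreflexive. Finally,
$t=10^4\theta^{1/p}\leq10^4(10^5\eps)^{q/p}$, and we let
$t\uparrow\sigma_X(\eps)$.
\end{proof}

Together with Proposition~\ref{prop:lower}, this identifies the spaces on
which the Bishop--Phelps family can be made uniformly fine, and the
optimal exponent.

\begin{theorem}\label{thm:main}
The following are equivalent, the moduli being computed in the new norm.
\begin{enumerate}
\item[(i)] $X$ is superreflexive.
\item[(ii)] For some equivalent norm and some $a,c>0$, one has
$\omega_X(\eps)\geq c\,\eps^a$ for all $\eps\in(0,1)$.
\item[(iii)] For some equivalent norm, $\FBP$ is uniformly directionally
fine.
\item[(iv)] For some equivalent norm and some $\eps\in(0,10^{-5})$, one has
$\sigma_X(\eps)>0$.
\end{enumerate}
In that case the infimum of the exponents $a$ in {\rm(ii)} is
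$q(X)/p(X)$. It is attained whenever $p(X)$ and $q(X)$ are attained.
\end{theorem}

\begin{proof}
If (i) holds, then by (F1) there is an equivalent $q$-convex norm for some
$q<\infty$. Proposition~\ref{prop:lower} with $p=1$ gives (ii). The
implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are clear, and
(iv)$\Rightarrow$(i) is part of Theorem~\ref{thm:upper}.

Letting $\eps\downarrow0$ in that theorem shows that every exponent in (ii)
satisfies $a\geq q(X)/p(X)$. Conversely, suppose that $X$ has an equivalent
$p$-smooth norm, $p>1$, and an equivalent $q$-convex norm. By (F3) and
Proposition~\ref{prop:lower}, (ii) holds with $a=q/p$. Both remaining
assertions follow.
\end{proof}

For Lebesgue spaces the usual norm is already optimal, and (F3) is not
needed.

\begin{corollary}\label{cor:Lr}
Let $X=L^r(\mu)$ be infinite-dimensional, $1<r<\infty$, and put
$a:=\max\{r/2,2/r\}$. There are $c_r,C_r>0$ such that
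\[
c_r\,\eps^a\leq\omega_X(\eps)\leq\sigma_X(\eps)\leq C_r\,\eps^a,
\qquad0<\eps<1.
\]
The upper estimate holds, with the same $C_r$, for every equivalent norm.
\end{corollary}

\begin{proof}
The usual norm is $\min\{r,2\}$-smooth and $\max\{r,2\}$-convex. These
exponents cannot be improved by renorming, since $X$ contains $\ell^r$; see
\cite[Section~1.e]{LT}. Apply Proposition~\ref{prop:lower},
Theorem~\ref{thm:upper} and, for $\eps\geq10^{-5}$,
Remark~\ref{rem:basic}.
\end{proof}

\begin{remark}\label{rem:G}
By \cite[Theorem~4.1]{GM1} and a theorem of Troyanski \cite{Troyanski},
$\FBP$ is directionally fine for some equivalent norm exactly when $X$ has
an equivalent locally uniformly rotund norm. This covers all separable
spaces. Thus $c_0$, $\ell^1$ and the reflexive space
$(\bigoplus_n\ell^1_n)_{\ell^2}$ have norms for which $\FBP$ is
directionally fine, and none for which it is uniformly so.
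\end{remark}

\section{Linear and Quadratic Rates: Hilbert Spaces and Uniform Convexity}

The indices $p(X)$ and $q(X)$ do not detect Hilbert spaces, and they say
nothing about convexity of a particular norm. In this section we obtain
information of both kinds from Lemma~\ref{lem:comparison}. We begin with
the linear rate, which is needed only along a sequence of scales.

\begin{theorem}\label{thm:linear}
Suppose that $\lambda:=\limsup_{\eps\downarrow0}\sigma_X(\eps)/\eps>0$.
Then, for every $u\in S_X$, there is a Hilbert norm $|\cdot|$ on $X/\R u$
such that
\[
\lambda\dist(h,\R u)\leq|h+\R u|\leq\dist(h,\R u),\qquad h\in X.
\]
\end{theorem}

\begin{proof}
Write $\nu(h):=\dist(h,\R u)$. We first show that, if
$\|k\|<\lambda\nu(h)$, there are $r>0$ and $s_j\downarrow0$ with
\begin{equation}\label{eq:local}
\Delta_{s_jk}N(x)<\Delta_{s_jh}N(x)
\qquad\text{for all }x\in B(u,r)\text{ and all }j.
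\end{equation}
Choose $b$ with $\|k\|/\lambda<b<\nu(h)$. The function
$x\mapsto\dist(h,\R x)$ is continuous at $u$, so there is $r\in(0,1)$ such
that $\|k\|<\lambda b(1-r)$ and $\dist(h,\R x)\geq b(1+2r)$ on $B(u,r)$.
Take $\eps_j\downarrow0$ with $\sigma_X(\eps_j)/\eps_j\to\lambda$, and put
$s_j:=\eps_j/b$. For all large $j$ and all $x\in B(u,r)$, we have
$\|s_jk\|<\sigma_X(\eps_j)(1-r)$ and
\[
\dist(s_jh,\R x)\geq\eps_j(1+2r)
>\frac{\eps_j}{1-\eps_j}\bigl(1+r+s_j\|h\|\bigr).
\]
After discarding finitely many $j$, Lemma~\ref{lem:comparison} gives
\eqref{eq:local}.

Let $E\ni u$ be a finite-dimensional subspace with $\dim E\geq2$. Let
$\psi_m$ be the convolution of $N|_E$ with a smooth probability density
supported in $m^{-1}B_E$. Apply \eqref{eq:local} with $k=0$ and a fixed
$h\in E\setminus\R u$. It shows that, for large $m$, the smooth convex
function $\psi_m$ is not affine on any neighborhood of $u$. Hence its
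Hessian is nonzero at some $x_m\in E$ with $\|x_m-u\|\leq1/m$. After
normalization and passage to a subsequence, these Hessians converge to a
nonzero positive semidefinite quadratic form $H$ on $E$.

Let $h,k\in E$ satisfy $\|k\|<\lambda\nu(h)$. For $2/m<r$, integration of
\eqref{eq:local} gives
$\Delta_{s_jk}\psi_m(x_m)\leq\Delta_{s_jh}\psi_m(x_m)$. Divide by $s_j^2$,
let $j\to\infty$, normalize, and let $m\to\infty$. We obtain
\begin{equation}\label{eq:H}
H(k)\leq H(h)\qquad\text{whenever }\|k\|<\lambda\nu(h).
\end{equation}

The function $\widetilde H(h):=\min_{s\in\R}H(h+su)$ defines a quadratic
form on $E/\R u$. It is positive definite, since in \eqref{eq:H} we may
take an arbitrarily short $k$ with $H(k)>0$. Suppose that
$\nu(h)=\nu(k)=1$. Choosing $k$ of norm one in its class and applying
\eqref{eq:H} to $\lambda'k$ and $h+su$, with $\lambda'\uparrow\lambda$, we
get $\lambda^2\widetilde H(k)\leq\widetilde H(h)$. A multiple of
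$\widetilde H^{1/2}$ is therefore a Euclidean norm on $E/\R u$ lying
between $\lambda\nu$ and $\nu$.

Finally, take the pointwise limit of these norms along an ultrafilter
refining the order filter on the subspaces $E$. The limit satisfies the
same bounds and the parallelogram law.
\end{proof}

\begin{corollary}\label{cor:Hilbert}
The space $X$ is isomorphic to a Hilbert space if and only if
$\limsup_{\eps\downarrow0}\omega_X(\eps)/\eps>0$ for some equivalent norm.
If $\dim X\geq3$, the given norm comes from an inner product if and only if
$\limsup_{\eps\downarrow0}\omega_X(\eps)/\eps=1$. Both statements also hold
for $\sigma_X$.
\end{corollary}

\begin{proof}
Necessity follows from Remark~\ref{rem:basic}. Since $X$ is isomorphic to
$(X/\R u)\oplus\R$, Theorem~\ref{thm:linear} gives the first converse. If
$\lambda=1$, each quotient $X/\R u$ is a Hilbert space, and so is its dual
$u^\perp\subset X^*$. When $\dim X\geq3$, any two functionals lie in a
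common $u^\perp$. Thus $X^*$ satisfies the parallelogram law, and $X$ is a
Hilbert space.
\end{proof}

\begin{remark}\label{rem:Hilbert}
The restriction on the dimension is necessary. In a strictly convex plane,
let $g$ be the functional equal to $1$ at the unit vectors of the two
boundary rays of $G(u,\eps)$. Then $\|g\|>1$ and $G(u,\eps)=\{g\geq N\}$,
so $\omega_X(\eps)=\eps$.

Hessians on finite-dimensional subspaces are a known route to Hilbert
structure. Borchard and Wachsmuth \cite{BW} use them for strongly convex
functions with Lipschitz derivative. In Theorem~\ref{thm:linear} no upper
or lower bound on the Hessians is assumed, and only their ratios in
different directions are controlled.
\end{remark}

We turn to the relation between uniform fineness and uniform convexity of
the given norm.

\begin{theorem}\label{thm:quadratic}
If $X$ is not uniformly convex, then $\sigma_X(\eps)=O(\eps^2)$ as
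$\eps\downarrow0$.
\end{theorem}

\begin{proof}
By monotonicity we may assume that $\sigma_X(\eps)>0$ for all $\eps$.
Lemma~\ref{lem:comparison} with $k=0$ then shows that $X$ is strictly
convex, so $X$ must be infinite-dimensional. Since $X$ is not uniformly
convex, the unit sphere of an ultrapower of $X$ over a free ultrafilter on
$\mathbb N$ contains a nontrivial segment. Let $E$ be a three-dimensional
subspace of the ultrapower containing this segment, and let
$f\in S_{E^*}$ equal $1$ on it. Put $A:=\{x\in B_E:f(x)=1\}$.

The inequalities in \eqref{eq:hyp} are strict, and $\dist(h,\R x)$ commutes
with ultralimits when $x\neq0$, because the minimizing scalars are bounded.
Hence \eqref{eq:hyp} implies $\Delta_kN(x)\leq\Delta_hN(x)$ also for
$x,h,k\in E$.

Let $\eps<1/5$, and suppose that $x\pm h\in A$ and $\|h\|\geq5\eps$. Then
$\|x\|=1$ and $\|h\|\leq1$. By \eqref{eq:transversal},
$\dist(h,\R x)\geq5\eps/2>2\eps/(1-\eps)$. If $k\in\ker f$ and
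$\|k\|<\sigma_X(\eps)$, we get $\Delta_kN(x)\leq\Delta_hN(x)=0$. Since
$\|x\pm k\|\geq f(x\pm k)=1$, this gives
\begin{equation}\label{eq:face}
x+k\in A\qquad\text{for all }k\in\ker f\text{ with }\|k\|<\sigma_X(\eps).
\end{equation}
In particular, the compact convex set $A$ has interior points in the plane
$\{f=1\}$.

Choose a basis $v,w$ of $\ker f$ with $\|w\|=1$ and $\dist(v,\R w)=1$. In
the corresponding affine coordinates, with $w$ vertical, the lower boundary
of $A$ is the graph of a convex function $g$ on an interval. The right
derivative of $g$ is monotone, hence differentiable at some interior point
$s_0$. Thus $\Delta_sg(s_0)=O(s^2)$. For small $\eps$, let $x\pm h$ be the
points of the graph over $s_0\pm5\eps$. Then $\|h\|\geq5\eps$, and $x$ lies
at height $\Delta_{5\eps}g(s_0)$ above the graph. By \eqref{eq:face},
$\sigma_X(\eps)\leq\Delta_{5\eps}g(s_0)=O(\eps^2)$.
\end{proof}

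The exponent $2$ is sharp. In particular, uniform directional fineness is
strictly weaker than uniform convexity.

\begin{example}\label{ex:flat}
Let $|\cdot|$ be the usual norm of $\ell^2$ and $(e_n)$ its unit vector
basis. Put $P_nx:=x-x_ne_n$, $b:=11/10$ and $t_n:=1/(4n)$. Let $X$ be
$\ell^2$ with the norm
\[
\|x\|:=\sup\{|x|,|x|_1,|x|_2,\ldots\},\qquad
|x|_n:=b\bigl(x_n^2+t_n^2|P_nx|^2\bigr)^{1/2}.
\]
We show that $X$ is not uniformly convex and that
$\omega_X(\eps)\geq\eps^2/500$ for all $\eps\in(0,1)$.

Clearly $|x|\leq\|x\|\leq b|x|$. Since $(b^2-1)/(1-b^2/16)<1/4$, the
inequality $|x|_n>|x|$ implies $|P_nx|<|x_n|/2$. Applying this to the
indices other than $n$, we find that
\begin{equation}\label{eq:max}
\|x\|=\max\{|x|,|x|_n\}\qquad\text{if }|P_nx|\leq|x_n|.
\end{equation}
The two vectors $(e_n\pm e_{n+1}/4)/b$ have norm $(1+t_n^2/16)^{1/2}\to1$.
Their midpoint has norm $1$, and their distance is at least $1/(2b)$. Thus
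$X$ is not uniformly convex.

Fix $u\in S_X$, and put $s:=\eps^2/25$ and $r:=s/10$. We shall find
$g\in X^*$ with $g(u)>1$ such that $C:=\{g\geq N\}$ satisfies
$B(u,r/2)\subset C\subset G(u,\eps)$. This suffices, since
$C=C(g/\|g\|,1/\|g\|)\in\FBP$.

Suppose first that $|u|\geq1-s$. Let $w:=u/|u|$ and
$g:=\langle w,\cdot\rangle/(1-4s)$, so that $g(u)>1$. If $\|k\|\leq s$,
then $\langle w,u+k\rangle\geq1-2s\geq(1-4s)(1+s)$, and hence $u+k\in C$.
If $v\in C\cap S_X$, then $|v-w|^2\leq8s$, and hence
$\|v-u\|\leq b(\sqrt{8s}+s)<\eps$.

Suppose now that $|u|<1-s$. Then $|u|_n>|u|$ for some $n$, and $|u|_n=1$ by
\eqref{eq:max}. Replacing $u$ by $-u$ if necessary, write
$u=u_n(e_n+y_0)$ with $y_0\perp e_n$, $|y_0|<1/2$ and $0.9\leq u_n\leq1$.
For $y\perp e_n$, set
\[
\phi(y):=(1+t_n^2|y|^2)^{1/2},\qquad
\ell(y):=\phi(y_0)+\phi'(y_0)(y-y_0)+\tfrac12t_n^2r^2.
\]
For $|y|\leq1$, the Hessian of $\phi$ lies between $\frac12t_n^2I$ and
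$t_n^2I$. Therefore $\phi(y)\leq\ell(y)$ if $|y-y_0|\leq r$, and
$\phi(y)>\ell(y)$ if $|y-y_0|=2r$. Define $g\in X^*$ by
$g(e_n+y)=b\,\ell(y)$. Then $g(u)>|u|_n=1$.

If $|y-y_0|\leq r$, the vector $x:=u_n(e_n+y)$ satisfies
$|x|<1-9r<1-br\leq|x|_n$. By \eqref{eq:max}, $\|x\|=|x|_n\leq g(x)$, so
$e_n+y\in C$. If $\|k\|\leq r/2$, then $u+k$ is a positive multiple of
$e_n+y$, where
\[
|y-y_0|=\frac{|P_nk-k_ny_0|}{u_n+k_n}\leq\frac{3r/4}{0.8}<r.
\]
Hence $B(u,r/2)\subset C$. On the other hand, $e_n+y\notin C$ when
$|y-y_0|=2r$. By convexity, the section $C\cap\{x_n=1\}$ lies within
Euclidean distance $2r$ of $e_n+y_0$. The cone $C$ is convex and pointed,
so it is generated by this nonempty bounded section. Thus
$C\subset G(u,2br)\subset G(u,\eps)$.
\end{example}

\section{Approximation and Separation with a Controlled Number of Cones}

We now apply the moduli to the finite constructions of \cite{GM1}. For a
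cone $L\neq\{0\}$, not necessarily convex, write $B_L:=L\cap S_X$ and
$L_\eps:=\bigcup_{u\in B_L}G(u,\eps)$. Let $\cov(B_L,t)$ be the least
number of closed balls of radius $t$, centered in $B_L$, that cover $B_L$.
This number is finite for every $t>0$ when $L$ is locally compact. We
denote the Hausdorff distance by $d_H$ and use the elementary inequality
\begin{equation}\label{eq:normalize}
\bigl\|\,y/\|y\|-u\,\bigr\|\leq2\|y-u\|,\qquad u\in S_X,\quad y\neq0.
\end{equation}

The next statement follows the covering argument behind
\cite[Corollary~4.4]{GM1}. Uniformity adds a bound on the number of cones
and an inner margin, and it replaces local compactness by a covering
condition at one scale.

\begin{proposition}\label{prop:count}
Let $t,\gamma>0$ satisfy $t+\gamma<\omega_X(\eps)$, and let $L\neq\{0\}$ be
a cone with $m:=\cov(B_L,t)<\infty$. There are cones
$C(f_i,\alpha_i)\in\FBP$, $1\leq i\leq m$, whose union $D$ satisfies
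\[
L_\gamma\subset D\subset L_\eps,\qquad d_H(D\cap S_X,B_L)\leq2\eps.
\]
Moreover, the function $\Phi:=\max_{i\leq m}(f_i-\alpha_iN)$ satisfies
$\inf_{B_L}\Phi>0$, and $\Phi<0$ on $K\setminus\{0\}$ for every cone $K$
with $\dist(B_L,K)>\eps$.
\end{proposition}

\begin{proof}
Let $u_1,\ldots,u_m\in B_L$ be the centers of a covering, and choose
$C_i=C(f_i,\alpha_i)$ with
$B(u_i,t+\gamma)\subset C_i\subset G(u_i,\eps)$. The two inclusions follow
at once, and the Hausdorff estimate follows from \eqref{eq:normalize}.

The concave function $\varphi_i:=f_i-\alpha_iN$ is nonnegative on
$B(u_i,t+\gamma)$, and it is positive at $u_i$ because
$\intt C_i=\{\varphi_i>0\}$. Hence
$\varphi_i\geq\gamma\varphi_i(u_i)/(t+\gamma)>0$ on $B(u_i,t)$, which gives
$\inf_{B_L}\Phi>0$. If $\dist(B_L,K)>\eps$, then $K\cap L_\eps=\{0\}$.
Since $\{\Phi\geq0\}=D\subset L_\eps$, the last assertion follows.
\end{proof}

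We finally show that such a count requires superreflexivity, however the
cones are selected. Let $\kappa_X(\eps)$ be the supremum of the
$t\in(0,\eps]$ with the following property: every locally compact cone
$L\neq\{0\}$ satisfies $L\subset D\subset L_\eps$ for some union $D$ of at
most $\cov(B_L,t)$ Bishop--Phelps cones.

\begin{theorem}\label{thm:count}
For $0<\eps<1/2$,
\[
\omega_X(\eps)\leq\kappa_X(\eps)\leq4\sigma_X(2\eps).
\]
Consequently, $X$ has an equivalent norm with $\kappa_X>0$ on $(0,1/2)$ if
and only if it is superreflexive. In that case, the infimum of the $a$ for
which some equivalent norm satisfies $\kappa_X(\eps)\geq c\,\eps^a$ on
$(0,1/2)$, with $c>0$, is $q(X)/p(X)$. The value $a=1$ is possible if and
only if $X$ is isomorphic to a Hilbert space.
\end{theorem}

\begin{proof}
The first inequality follows from Proposition~\ref{prop:count}. Suppose
that $t\in(0,\eps]$ has the property defining $\kappa_X(\eps)$. Let
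$u\in S_X$ and $\|k\|\leq t/4$. Put $v_\pm:=(u\pm k)/\|u\pm k\|$ and
$L:=\cone\{v_+,v_-\}$, a union of at most two rays. By
\eqref{eq:normalize}, $\|v_\pm-u\|\leq t/2$, so $\cov(B_L,t)=1$. Hence a
single $C\in\FBP$ satisfies
\[
\{u+k,u-k\}\subset L\subset C\subset L_\eps\subset G(u,2\eps).
\]
Thus $\sigma_X(2\eps)\geq t/4$. The remaining assertions follow from
Theorems~\ref{thm:upper} and~\ref{thm:main} and
Corollary~\ref{cor:Hilbert}.
\end{proof}

\section{Conclusions}

Property~$(G)$ decides whether narrow Bishop--Phelps cones exist around
each direction. The modulus $\omega_X$ measures how large a neighborhood of
the direction they can contain. Up to renorming, it is positive exactly in
superreflexive spaces, has optimal exponent $q(X)/p(X)$, and is linear
exactly in Hilbert spaces. The same three statements govern the bound on
the number of cones in a finite outer approximation. For a fixed norm,
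uniform fineness lies strictly between uniform convexity and
property~$(G)$.

We have not characterized the spaces in which the optimal exponent is
attained. Attainment of $p(X)$ and $q(X)$ is sufficient, while
Corollary~\ref{cor:Hilbert} rules out attainment when $p(X)=q(X)=2$ and $X$
is not isomorphic to a Hilbert space. We also do not know the largest
number that can replace $10^{-5}$ in Theorem~\ref{thm:main}(iv).

\end{document}
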